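# A SHORT CONVERGENCE PROOF FOR THE SMOOTHING ACTIVE SET METHOD FOR LINEARLY CONSTRAINED NON-LIPSCHITZ OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** The smoothing active set method of Zhang and Chen minimizes a continuous, possibly non-Lipschitz function over a polyhedron. Suppose that the feasible level sets are bounded, the smoothing functions converge uniformly, and the optimizer used on the faces meets their three requirements. Their main theorem says that every inner loop is then finite, and that every accumulation point is a stationary point associated with the smoothing function. We give a short, self-contained proof under the same hypotheses. It rests on one inequality: after an Armijo step along the projection arc, the projected gradient is bounded in terms of the distance moved and the modulus of continuity of the gradient. The step size does not appear in this bound, so no asymptotic analysis of the accepted step sizes is needed. We also show that an auxiliary assertion about the inner method does not follow from its hypotheses. The main theorem does not depend on that assertion.

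**Key words.** Non-Lipschitz, smoothing method, active set method, projected gradient, Armijo line search

**AMS subject classifications.** 65K10, 90C26, 90C46

## 1. Introduction

Two-phase active set methods alternate between gradient projection, which selects a face of the feasible polyhedron, and a faster optimizer on that face. Hager and Zhang [8] analyzed such a method for smooth objectives. Zhang and Chen [12] modified it and combined it with smoothing (see the survey [6]) to solve

$$\min\ f(x)\quad\text{s.t.}\quad x\in\Omega,\tag{1.1}$$

where $f:R^n\to R$ is only continuous and

$$\Omega=\{x\in R^n:\ c_i^Tx=d_i,\ i\in\mathcal M_E;\ \ c_i^Tx\le d_i,\ i\in\mathcal M_I\}\tag{1.2}$$

is a nonempty polyhedron. Their main result [12, Theorem 3.5] is Theorem 3.3 below. It assumes bounded level sets, a uniformly convergent smoothing, and three requirements on the face optimizer. It concludes that the method is well defined and that its accumulation points are stationary with respect to the smoothing function.

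The difficulty is to show that each inner loop ends. The stopping test uses the projected gradient, which is discontinuous and may stay large along a sequence converging to a minimizer. Moreover, the smoothed objective need not have a Lipschitz gradient, so the Armijo step sizes may tend to zero. In [12] this difficulty is handled by citing the convergence theory of Calamai and Moré [5, Theorems 2.4 and 3.4, Lemma 3.3] and examining three patterns of switching between the phases.

The most direct substitute for that theory known to us is the analysis of Kanzow and Mehlitz [9, Lemma 3.3, Propositions 3.4 and 3.5, Remark 3.8]. It covers much more general problems, and it also applies to the Armijo test used here [10, Remark 4.1]. It first proves termination of the line search by a separate argument. It then passes to a convergent subsequence and distinguishes whether the step sizes stay away from zero. If they do not, it shows that the rejected trial points converge and transfers an estimate from them to the accepted points. Bello Cruz and Nghia [3] make the same distinction for convex problems with another line search.

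We replace this asymptotic analysis by an estimate for a single step. If $f$ is continuously differentiable and the Armijo search moves $x\in\Omega$ to $x^+$, at distance $s$, then

$$\|\nabla_\Omega f(x^+)\|\le s+\frac{3}{\rho(1-\beta)}\max_{\|y-x\|\le s/\rho}\|\nabla f(y)-\nabla f(x)\|,\tag{1.3}$$

where $\rho$ and $\beta$ are the line search parameters. The step lowers $f$ by at least $\beta s^2$. On a compact level set, therefore, $s$ tends to zero along the gradient projection steps, and the right side of (1.3) follows. The resulting proof that the inner loops end uses no convergent subsequence, no case distinction on the limiting behavior of step sizes, and no semicontinuity of the projected gradient. The inequalities that prove (1.3) also show that the line search terminates.

The ingredients are classical, and our contribution is their arrangement around (1.3), which we have not seen stated in this form. The line search is due to Bertsekas [4], and examining its last rejected trial is standard. The comparison (2.9) of consecutive trials is a weak form of known monotonicity properties of the projection arc; see Gafni and Bertsekas [7] and [5, Lemma 2.2]. We obtain it in one line from the resolvent identity of monotone operator theory [2]. Salzo [11, Lemma 3.6] uses such monotonicity in the same way to show that backtracking stops. For a Lipschitz gradient, (1.3) gives the relative error condition of Attouch, Bolte and Svaiter [1]. The argument for an infinite second phase is that of Hager and Zhang [8, Theorem 3.2].

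Section 2 treats the inner method. There we also give a counterexample to one assertion of the auxiliary result [12, Theorem 2.2]. Section 3 proves the main theorem, and then recovers the necessity of the stationarity condition and the results of [12] on the $\ell_2-\ell_p$ model.

We write $\|\cdot\|$ for the Euclidean norm and $P_C$ for the projection onto a nonempty closed convex set $C$. For $x\in\Omega$, $\mathcal A(x)=\{i:c_i^Tx=d_i\}$ is the active set. The tangent cone $T(x)$ is the closed cone generated by $\Omega-x$, and its polar is the normal cone

$$N_\Omega(x)=\{w:\langle w,z-x\rangle\le0\ \text{ for all }z\in\Omega\}.$$

Apart from calculus, the proof uses only two textbook facts [2]:

- **(P1)** For $y\in C$, we have $y=P_C[u]$ if and only if $\langle u-y,z-y\rangle\le0$ for all $z\in C$.
- **(P2)** $\|P_C[u]-P_C[v]\|\le\|u-v\|$ for all $u,v$.

## 2. The active set method for linearly constrained smooth minimization

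In this section $f$ is continuously differentiable on $R^n$ and $g=\nabla f$. The projected gradient at $x\in\Omega$ is $\nabla_\Omega f(x)=P_{T(x)}[-g(x)]$. A point $x\in\Omega$ is stationary if $\langle g(x),x-z\rangle\le0$ for all $z\in\Omega$.

### 2.1. Structure of the method

Let $g^{\mathcal A}(x)$ be the projection of $g(x)$ onto the subspace $\{v:c_i^Tv=0,\ i\in\mathcal A(x)\}$. The method of [12] takes two kinds of steps.

**Projected gradient (PG) step.** Fix $\rho,\beta\in(0,1)$. For $x\in\Omega$ put $x_\alpha=P_\Omega[x-\alpha g(x)]$. Try $\alpha=1,\rho,\rho^2,\dots$ until

$$f(x_\alpha)\le f(x)+\beta\langle g(x),x_\alpha-x\rangle,\tag{2.1}$$

and move to the accepted point, denoted by $x^+$.

**Linearly constrained optimizer (LCO) step.** The LCO is any method whose iterates satisfy the following requirements.

- **F1.** The iterates lie in $\Omega$, and $f(x^{k+1})\le f(x^k)$.
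- **F2.** $\mathcal A(x^k)\subseteq\mathcal A(x^{k+1})$.
- **F3.** If $\mathcal A(x^k)$ is eventually constant along an infinite run, then $\liminf_{k\to\infty}\|g^{\mathcal A}(x^k)\|=0$.

The choice between them is governed by the test

$$\|g^{\mathcal A}(x)\|>\theta\|\nabla_\Omega f(x)\|.\tag{2.2}$$

> **Algorithm 2.1** (active set method of [12], with tolerance zero).
> Choose $x^1\in\Omega$ and $\theta,\eta\in(0,1)$. Begin in phase one, and iterate while $\nabla_\Omega f(x^k)\ne0$.
>
> *Phase one.* Take a PG step. If (2.2) fails at the new point, replace $\theta$ by $\eta\theta$. If (2.2) holds there with the current $\theta$, switch to phase two.
>
> *Phase two.* Take an LCO step. If (2.2) fails at the new point, replace $\theta$ by $\eta\theta$ and switch to phase one.

If the algorithm stops, we extend the sequence by repeating its last point.

### 2.2. Convergence analysis

**Assumption 2.1.** The set $\{x\in\Omega:f(x)\le\Gamma\}$ is bounded for every $\Gamma\in R$.

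We first recall a standard consequence of Moreau's decomposition, with its proof.

**Lemma 2.2.** *For $x,z\in\Omega$ and $w\in N_\Omega(x)$,*

$$\|\nabla_\Omega f(x)\|\le\|g(x)+w\|,\tag{2.3}$$

$$\langle g(x),x-z\rangle\le\|\nabla_\Omega f(x)\|\,\|x-z\|.\tag{2.4}$$

*Proof.* Let $v=\nabla_\Omega f(x)$. By (P1), $\langle g(x)+v,u-v\rangle\ge0$ for all $u\in T(x)$. The choices $u=0$ and $u=2v$ give $\langle g(x)+v,v\rangle=0$. Since $\langle w,v\rangle\le0$, we get $\|v\|^2\le-\langle g(x)+w,v\rangle$, which implies (2.3). The choice $u=z-x$ gives $\langle g(x),x-z\rangle\le\langle v,z-x\rangle$, which implies (2.4). ∎

For $t\ge0$ define

$$\psi_x(t)=\max\{\|g(y)-g(x)\|:\ \|y-x\|\le t\}.$$

This function is nondecreasing in $t$. Since $g$ is uniformly continuous on bounded sets, $\psi_x(t)\to0$ as $t\to0$, uniformly for $x$ in any bounded set.

**Lemma 2.3.** *For every $x\in\Omega$ the line search (2.1) terminates, and $s=\|x^+-x\|$ satisfies*

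$$f(x^+)\le f(x)-\beta s^2,\qquad \|\nabla_\Omega f(x^+)\|\le s+\frac{3\,\psi_x(s/\rho)}{\rho(1-\beta)}.\tag{2.5}$$

*Proof.* For $\alpha>0$ let $\ell(\alpha)=\|x_\alpha-x\|$ and $w_\alpha=x-\alpha g(x)-x_\alpha$. By (P1), $w_\alpha\in N_\Omega(x_\alpha)$. We use this fact three times. The inequality $\langle w_\alpha,x-x_\alpha\rangle\le0$ reads

$$\ell(\alpha)^2/\alpha\le\langle g(x),x-x_\alpha\rangle.\tag{2.6}$$

Applying (2.3) at $x_\alpha$ with $w=w_\alpha/\alpha$ gives

$$\|\nabla_\Omega f(x_\alpha)\|\le\ell(\alpha)/\alpha+\psi_x(\ell(\alpha)).\tag{2.7}$$

Since $\rho w_\alpha$ is also normal at $x_\alpha$, (P1) gives

$$x_\alpha=P_\Omega[x_\alpha+\rho w_\alpha]=P_\Omega[x-\rho\alpha g(x)+(1-\rho)(x_\alpha-x)].\tag{2.8}$$

Hence $\|x_\alpha-x_{\rho\alpha}\|\le(1-\rho)\ell(\alpha)$ by (P2), and the triangle inequality yields

$$\rho\,\ell(\alpha)\le\ell(\rho\alpha)\le2\,\ell(\alpha).\tag{2.9}$$

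If $\alpha$ is rejected, then (2.6), the failure of (2.1) and the mean value theorem give

$$(1-\beta)\,\ell(\alpha)^2/\alpha<f(x_\alpha)-f(x)-\langle g(x),x_\alpha-x\rangle\le\psi_x(\ell(\alpha))\,\ell(\alpha).$$

The strict inequality excludes $\ell(\alpha)=0$, so

$$0<\frac{\ell(\alpha)}{\alpha}<\frac{\psi_x(\ell(\alpha))}{1-\beta}\qquad\text{for every rejected }\alpha.\tag{2.10}$$

Not every $\alpha=\rho^i$ can satisfy (2.10). Indeed, $\ell(\rho^i)/\rho^i\ge\ell(1)$ by (2.9), whereas the right side of (2.10) tends to zero because $\ell(\alpha)\le\alpha\|g(x)\|$ by (P2). Thus some step size $a\le1$ is accepted, and $s=\ell(a)$.

The first inequality in (2.5) follows from (2.1) and (2.6). If $a=1$, the second follows from (2.7). Otherwise $a=\rho\alpha$ with $\alpha$ rejected, and (2.9) and (2.10) give

$$\frac sa\le\frac{2\,\ell(\alpha)}{\rho\alpha}\le\frac{2\,\psi_x(\ell(\alpha))}{\rho(1-\beta)}\le\frac{2\,\psi_x(s/\rho)}{\rho(1-\beta)}.$$

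Substituting this into (2.7) at the step size $a$ completes the proof. ∎

**Theorem 2.4.** *Let $f$ be continuously differentiable, and suppose that Assumption 2.1 and F1–F3 hold. Then the sequence generated by Algorithm 2.1 is well defined and bounded, $f(x^k)$ is nonincreasing, and*

$$\liminf_{k\to\infty}\|\nabla_\Omega f(x^k)\|=0.\tag{2.11}$$

*If the set $K$ of indices $k$ at which a PG step is taken is infinite, then $x^{k+1}-x^k\to0$ and $\nabla_\Omega f(x^{k+1})\to0$ along $K$.*

*Proof.* By Lemma 2.3 and F1, the sequence is well defined and $f(x^k)$ is nonincreasing. The iterates therefore lie in a compact level set, and $f(x^k)-f(x^{k+1})\to0$. We may assume that the algorithm never stops, since otherwise (2.11) is immediate.

If $K$ is infinite, the first inequality in (2.5) gives $x^{k+1}-x^k\to0$ along $K$. The second then gives $\nabla_\Omega f(x^{k+1})\to0$ along $K$.

If $K$ is finite, the algorithm eventually stays in phase two, so (2.2) holds at all late iterates with one fixed $\theta>0$. The active sets are eventually constant by F2, and F3 together with (2.2) gives (2.11). ∎

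Passing to the limit in (2.4) shows that $\{x^k\}$ has a stationary accumulation point, and that every accumulation point of $\{x^k\}_{k\in K}$ is stationary. Theorem 2.2 of [12] also asserts that every accumulation point of the whole sequence is stationary. This does not follow from F1–F3, as the next example shows. It is not needed in section 3.

**Example 1.** Let $\Omega=R$ and $f(x)=3x^4-4x^3$, so that $g(x)=12x^2(x-1)$. The set $\{f>0\}$ consists of $(-\infty,0)$ and $(4/3,\infty)$, and $f$ maps each of these intervals monotonically onto $(0,\infty)$.

Define an LCO as follows. If $f(x)>0$, move to the solution $y$ of $f(y)=f(x)/2$ whose sign is opposite to that of $x$. If $f(x)\le0$, move to the global minimizer $1$. Requirements F1 and F2 hold. So does F3, because every run either stays at $1$ eventually or has a subsequence tending to $0$.

Start Algorithm 2.1 at $x^1=-0.05$. Since $g(x^1)=-0.0315$, the first PG step ends at a negative point. As $|g^{\mathcal A}|=|\nabla_\Omega f|=|g|>0$ on $\{f>0\}$ and $\theta<1$, the algorithm enters phase two and never leaves it. The accumulation points are $0$ and $4/3$, but $g(4/3)=64/9\ne0$.

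## 3. Smoothing active set method

We return to problem (1.1), with $f$ only continuous. The two definitions and the algorithm below are those of [12].

**Definition 3.1.** A function $\tilde f$ is a *smoothing function* of $f$ if $\tilde f(\cdot,\mu)$ is continuously differentiable on $R^n$ for each $\mu>0$, and

$$|\tilde f(x,\mu)-f(x)|\le\kappa\,\omega(\mu)\qquad(x\in R^n,\ \mu>0)\tag{3.1}$$

for a constant $\kappa>0$ and a positive function $\omega$ with $\lim_{\mu\downarrow0}\omega(\mu)=0$.

The further condition in [12], that $\tilde f(z,\mu)\to f(x)$ as $z\to x$ and $\mu\downarrow0$, follows from (3.1) and the continuity of $f$.

**Definition 3.2.** A point $x^*\in\Omega$ is a *stationary point of (1.1) associated with $\tilde f$* if

$$\liminf_{x\to x^*,\ x\in\Omega,\ \mu\downarrow0}\langle\nabla_x\tilde f(x,\mu),x-z\rangle\le0\qquad\text{for all }z\in\Omega.\tag{3.2}$$

> **Algorithm 3.1** (smoothing active set method of [12]).
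> Choose $x^0\in\Omega$, $\mu_0>0$, $\hat\gamma>0$, $\zeta\in(0,1)$ and an integer $n_1\ge1$. For $k=0,1,\dots$:
>
> 1. Run Algorithm 2.1 on $\tilde f(\cdot,\mu_k)$ from $y^{0,k}=x^k$, producing $y^{1,k},y^{2,k},\dots$, until the first $j\ge n_1$ with $\|\nabla_\Omega\tilde f(y^{j,k},\mu_k)\|\le\hat\gamma\mu_k$.
> 2. Set $x^{k+1}=y^{j,k}$ and choose $0<\mu_{k+1}\le\zeta\mu_k$.

We can now prove the main theorem.

**Theorem 3.3** (Zhang and Chen [12, Theorem 3.5]). *Let $f$ be continuous and satisfy Assumption 2.1, let $\tilde f$ be a smoothing function of $f$, and let the LCO satisfy F1–F3 for each $\tilde f(\cdot,\mu)$. Then every inner loop of Algorithm 3.1 is finite, and every accumulation point of $\{x^k\}$ is a stationary point of (1.1) associated with $\tilde f$.*

*Proof.* By (3.1), each $\tilde f(\cdot,\mu_k)$ satisfies Assumption 2.1. So (2.11) applies to it, and the $k$th inner loop ends. Put $V^k=\nabla_x\tilde f(x^{k+1},\mu_k)$. The stopping test and (2.4) give

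$$\langle V^k,x^{k+1}-z\rangle\le\hat\gamma\mu_k\|x^{k+1}-z\|\qquad\text{for all }z\in\Omega.\tag{3.3}$$

We have $\mu_k\downarrow0$. Along any subsequence with $x^{k+1}\to x^*$, the right side of (3.3) thus tends to zero, which proves (3.2). ∎

**Remark 3.4.** The inner loop in [12] could also be read as restarting Algorithm 2.1 at each $y^{j,k}$. Then every inner step is a PG step, and the first case in the proof of Theorem 2.4 applies unchanged.

The proof of the main theorem is complete. We include the remaining results of [12, section 3] for completeness. The first shows that (3.2) is a necessary optimality condition. The choice of $t$ in its proof comes from [12].

**Proposition 3.5** ([12, Proposition 3.4]). *For any smoothing function $\tilde f$, every local minimizer $x^*$ of (1.1) satisfies (3.2).*

*Proof.* Fix $z\in\Omega$ and let $t=\sqrt{\omega(\mu)}$. For small $\mu$ we have $t<1$, and local minimality with (3.1) gives

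$$\tilde f(x^*+t(z-x^*),\mu)-\tilde f(x^*,\mu)\ge-2\kappa t^2.$$

By the mean value theorem, $\langle\nabla_x\tilde f(\xi,\mu),x^*-z\rangle\le2\kappa t$ at some point $\xi=x^*+t'(z-x^*)\in\Omega$ with $0<t'<t$. Since $\xi-z=(1-t')(x^*-z)$, also $\langle\nabla_x\tilde f(\xi,\mu),\xi-z\rangle\le2\kappa t$. Let $\mu\downarrow0$. ∎

### 3.1. The $\ell_2-\ell_p$ sparse optimization model

Let $0<p<1$, $\tau>0$, $\Omega=R^n_+$ and $q(x)=\|Ax-b\|^2$. Consider

$$f(x)=q(x)+\tau\sum_i|x_i|^p,\qquad\tilde f(x,\mu)=q(x)+\tau\sum_i s_\mu(x_i)^p,\tag{3.4}$$

where $s_\mu(t)=|t|$ for $|t|\ge\mu$ and $s_\mu(t)=t^2/(2\mu)+\mu/2$ for $|t|<\mu$. Then $f$ is coercive and $f\le\tilde f(\cdot,\mu)\le f+\tau n\mu^p$.

A point $x^*\in\Omega$ is a *limiting stationary point* if some limiting subgradient $V$ of $f$ at $x^*$ satisfies $\langle V,x^*-z\rangle\le0$ for all $z\in\Omega$. Recall that $V$ is a Fréchet subgradient if $f(x^*+h)\ge f(x^*)+\langle V,h\rangle+o(\|h\|)$, and that every Fréchet subgradient is a limiting subgradient.

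**Corollary 3.6** ([12, Theorems 3.7 and 3.8]). *Apply Algorithm 3.1 to (3.4), with an LCO satisfying F1–F3. Then $\{x^k\}$ and $\{V^k\}$ are bounded, and every accumulation point $x^*$ of $\{x^k\}$ is a limiting stationary point. Let $F=\{i:x_i^*>0\}$. If $F$ is empty, or if*

$$2(A^TA)_{FF}+\tau p(p-1)\,\mathrm{diag}\big((x_F^*)^{p-2}\big)\tag{3.5}$$

*is positive definite, then $x^*$ is a strict local minimizer.*

*Proof.* The inner loop is monotone, so $f(x^{k+1})\le f(x^k)+\tau n\mu_k^p$. Since $\sum_k\mu_k^p<\infty$, the sequence $\{x^k\}$ is bounded. If $x_i^{k+1}>0$, then (3.3), with $z$ obtained by slightly increasing or decreasing that coordinate, gives $|V_i^k|\le\hat\gamma\mu_k$. If $x_i^{k+1}=0$, then $V_i^k=\nabla_iq(x^{k+1})$ because $s_\mu'(0)=0$. Hence $\{V^k\}$ is bounded.

Take a subsequence along which $(x^{k+1},V^k)\to(x^*,V)$. By (3.3), $\langle V,x^*-z\rangle\le0$ for all $z\in\Omega$. For $i\in F$ we have

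$$V_i=\nabla_iq(x^*)+\tau p(x_i^*)^{p-1}=0.$$

For $i\notin F$, the term $\tau|h_i|^p$ dominates every linear function of $h_i$ near zero. Therefore $V$ is a Fréchet subgradient of $f$ at $x^*$, and $x^*$ is a limiting stationary point.

Finally, let $x\ge0$ be near $x^*$, and obtain $\bar x$ from $x$ by setting the coordinates outside $F$ to zero. With $L$ a Lipschitz constant of $q$ near $x^*$,

$$f(x)-f(\bar x)\ge\sum_{i\notin F}(\tau x_i^p-Lx_i),$$

and this sum is positive unless $x=\bar x$. If $F$ is empty, then $\bar x=x^*$. Otherwise, the restriction of $f$ to the coordinates in $F$ has zero gradient at $x^*$ and the positive definite Hessian (3.5), so $f(\bar x)>f(x^*)$ unless $\bar x=x^*$. In both cases $f(x)>f(x^*)$ for $x\ne x^*$. ∎

## 4. Concluding remarks

Under the hypotheses of [12], convergence of the smoothing active set method reduces to the two inequalities (2.5) for one PG step, together with requirements F1–F3 on the LCO. Lemmas 2.2 and 2.3 hold for any nonempty closed convex $\Omega$. The polyhedral structure serves only to define the second phase and to make its active sets stabilize. We have not revisited the identification and local convergence results of [12, section 2].

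## REFERENCES

Statement numbers for [8]–[11] refer to the arXiv versions. Those for [12], including the assertion examined in Example 1, refer to the authors' manuscript marked as submitted on April 1, 2019.

[1] H. Attouch, J. Bolte, and B. F. Svaiter, *Convergence of descent methods for semi-algebraic and tame problems: proximal algorithms, forward-backward splitting, and regularized Gauss–Seidel methods*, Math. Program., 137 (2013), pp. 91–129.

[2] H. H. Bauschke and P. L. Combettes, *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*, Springer, New York, 2011.

[3] J. Y. Bello Cruz and T. T. A. Nghia, *On the convergence of the forward-backward splitting method with linesearches*, Optim. Methods Softw., 31 (2016), pp. 1209–1238; arXiv:1501.02501.

[4] D. P. Bertsekas, *On the Goldstein–Levitin–Polyak gradient projection method*, IEEE Trans. Automat. Control, 21 (1976), pp. 174–184.

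[5] P. H. Calamai and J. J. Moré, *Projected gradient methods for linearly constrained problems*, Math. Program., 39 (1987), pp. 93–116.

[6] X. Chen, *Smoothing methods for nonsmooth, nonconvex minimization*, Math. Program., 134 (2012), pp. 71–99.

[7] E. M. Gafni and D. P. Bertsekas, *Two-metric projection methods for constrained optimization*, SIAM J. Control Optim., 22 (1984), pp. 936–964.

[8] W. W. Hager and H. Zhang, *An active set algorithm for nonlinear optimization with polyhedral constraints*, Sci. China Math., 59 (2016), pp. 1525–1542; arXiv:1606.01992.

[9] C. Kanzow and P. Mehlitz, *Convergence properties of monotone and nonmonotone proximal gradient methods revisited*, J. Optim. Theory Appl., 195 (2022), pp. 624–646; arXiv:2112.01798.

[10] G. Olikier and I. Waldspurger, *Projected gradient descent accumulates at Bouligand stationary points*, arXiv:2403.02530.

[11] S. Salzo, *The variable metric forward-backward splitting algorithm under mild differentiability assumptions*, SIAM J. Optim., 27 (2017), pp. 2153–2181; arXiv:1605.00952.

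[12] C. Zhang and X. Chen, *A smoothing active set method for linearly constrained non-Lipschitz nonconvex optimization*, SIAM J. Optim., 30 (2020), pp. 1–30.
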